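# Pivot Trees: Optimal goodness-of-fit testing & triangle stability for the Bradley–Terry model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bradley–Terry model explains pairwise preferences by one score per item. We determine how many comparisons are needed to check the model when the experimenter chooses the pairs and sees only who wins. To detect a mean absolute error $\varepsilon$ with confidence $1-\delta$, it is necessary and sufficient to make $\Theta(\varepsilon^{-2}\log(1/\delta))$ comparisons. The bound does not depend on the number of items, and the winning probabilities may be arbitrarily close to 0 or 1. Earlier tests either read these probabilities exactly or need more comparisons as the number of items grows. We also find the complexity for root mean square error and for excess log-loss, up to logarithmic factors. Finally, we show that the distance to the model is at most the square root of a weighted curl energy on triangles, again up to logarithms. This gives a nearly optimal non-adaptive test.

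## 1 Motivation

Leaderboards and reward models commonly assume that item $i$ beats item $j$ with probability $e^{\theta_i}/(e^{\theta_i}+e^{\theta_j})$. This paper asks how much data it takes to check that assumption.

Two kinds of answers are known for $n$ items. When every pair is compared equally often, detecting a root mean square error $\varepsilon$ takes at least order $n/\varepsilon^2$ comparisons, and the matching test assumes probabilities bounded away from 0 and 1 [MS24]. When the probabilities can be read exactly, a number of queries independent of $n$ is enough [GT16]. These results leave open the complexity of testing from outcomes alone, with chosen pairs and unrestricted probabilities.

Extreme probabilities are the obstacle. Without them, one can score all items against a single reference item and check the resulting predictions. With them, the reference may lose every observed game to both $i$ and $j$, and then it says nothing about the pair $(i,j)$.

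We replace the reference by a search tree of references, and bound the prediction error on each pair by triangle residuals of bounded total weight. This gives (i) an optimal test for mean absolute error; (ii) nearly optimal tests for root mean square error and log-loss; and (iii) a stability theorem with the optimal exponent, which shows that independent random triangles are almost as good as adaptively chosen ones.

Section 2 introduces the triangle residual and Section 3 presents the test. The theoretical results are in Section 4. Sections 5 and 6 cover related work and applications. Complete proofs are in the Supplement, whose statements carry the prefix S.

## 2 Background: tournaments and curl

**Tournaments.** Let $V$ be a finite set with a probability distribution $\mu$. A *tournament* is an array $p_{ij}\in[0,1]$ with $p_{ij}+p_{ji}=1$. Its *odds* are $o(i,j)=p_{ij}/p_{ji}\in[0,\infty]$. The Bradley–Terry (BT) tournaments are $q^\theta_{ij}=e^{\theta_i}/(e^{\theta_i}+e^{\theta_j})$ for $\theta\in\mathbb R^V$. We denote their closure by $\mathcal B$.

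**Triangle residual.** Play the three games among $i,j,k$ once each. The two cyclic outcomes have probabilities $c_+=p_{ij}p_{jk}p_{ki}$ and $c_-=p_{ji}p_{kj}p_{ik}$. Define
$$h(i,j,k)=|\sqrt{c_+}-\sqrt{c_-}|,\qquad \mathcal E(p)=\mathbb E_{i,j,k\sim\mu}\,h(i,j,k)^2 .$$
The residual $h$ is symmetric. It vanishes when two arguments coincide, and it vanishes everywhere when $p\in\mathcal B$. Cauchy–Schwarz gives $\sqrt{c_+}+\sqrt{c_-}\le1$, so $|c_+-c_-|\le h\le1$.

**Weighted curl.** For $0<p_{ij}<1$, consider the edge flow $\omega_{ij}=\ln o(i,j)$. The BT model says that $\omega$ is a gradient [JLYY11]. With the kernel $\kappa_{ij}=1/(2\cosh(\omega_{ij}/2))$,
$$h^2=4\,\kappa_{ij}\kappa_{jk}\kappa_{ki}\,\sinh^2\frac{\omega_{ij}+\omega_{jk}+\omega_{ki}}4 .$$
Thus $\mathcal E$ is a nonlinear curl energy. Each triangle is weighted by the product of its edge kernels, as in the graph Helmholtzian of [CWMK21].

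**Distances.** For $\gamma\in\{1/2,1\}$ put
$$\Delta_\gamma(x,y)=\big|(x(1-y))^\gamma-(y(1-x))^\gamma\big| .$$
Then $\Delta_1=|x-y|$ and $\Delta_{1/2}(\sin^2\phi,\sin^2\psi)=|\sin(\phi-\psi)|$ for $\phi,\psi\in[0,\pi/2]$. Both are metrics, $\Delta_1\le\Delta_{1/2}$, and $\Delta_{1/2}$ is equivalent to the Hellinger distance. With $i,j$ drawn independently from $\mu$, define
$$d_1=\inf_\theta\mathbb E|p_{ij}-q^\theta_{ij}|,\qquad d_2^2=\inf_\theta\mathbb E(p_{ij}-q^\theta_{ij})^2,$$
$$d_H^2=\inf_\theta\mathbb E\,\Delta_{1/2}(p_{ij},q^\theta_{ij})^2,\qquad d_{\rm KL}=\inf_\theta\mathbb E\,{\rm KL}(p_{ij}\|q^\theta_{ij}).$$
We have $d_1\le d_2\le d_H$. The quantity $d_{\rm KL}$ is the excess log-loss of the best score function.

Throughout, $C,c>0$ are absolute constants, $\varepsilon\le1/2$, and $\tilde O$ hides powers of $\log(1/\varepsilon)$.

## 3 Problem formulation and main algorithm

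A test may draw items from $\mu$ and compare any pair $(i,j)$. Each comparison returns an independent Bernoulli$(p_{ij})$ outcome. An *$\varepsilon$-test for a distance $d$* must accept if $p\in\mathcal B$ and reject if $d\ge\varepsilon$, with error probability at most $\delta\le1/10$. We take $\delta=1/10$ unless stated otherwise. Nothing is assumed about $p$.

**Pivot trees.** Fix $\eta\le1/4$. In a *pivot tree*, every node $v$ has a cell $S_v\subseteq V$ of mass $\mu_v=\mu(S_v)$. The root is internal and has cell $V$. An internal node has a pivot $k_v$, two children $v-$ and $v+$, and a partition $S_v=S_{v-}\cup N_v\cup S_{v+}$.

The *lower boundary* $l_v$ is the pivot of the last ancestor at which the path to $v$ takes the $+$ child. The *upper boundary* $u_v$ is defined in the same way with the $-$ child. Either may be absent, in which case statements about it are omitted. We require:

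- **(T1)** $o(i,k_v)\le\eta$ for $i\in S_{v-}$, and $o(k_v,i)\le\eta$ for $i\in S_{v+}$.
- **(T2)** $\eta/8\le o(i,k_v)\le8/\eta$ for $i\in N_v$.
- **(T3)** $o(l_v,k_v)\le\eta$ and $o(k_v,u_v)\le\eta$.

If $k_v\in S_v$, then (T3) follows from (T1). In general, pivots may belong to any tournament that extends $p$. The *route* of an item is the sequence of nodes whose cells contain it.

**The model fitted by a tree.** Treat the pivots as additional items and list them from left to right, with $-$ subtrees on the left. Two consecutive pivots are the boundaries of a leaf. Define BT odds $\hat o$ by three rules:

- $\hat o=o$ on consecutive pivots;
- $\hat o(i,k_v)=o(i,k_v)$ for $i\in N_v$;
- an item in a leaf has the score of the pivot of the leaf's parent.

If some consecutive pivots have odds 0, replace these odds by $\zeta$ and let $\zeta\to0$. Restricting to $V$ gives a tournament $q\in\mathcal B$. The test never computes $q$.

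> **Algorithm 1: PivotTest**
>
> 1. To route $i$ at a pivot $k$, compare them $T$ times and store the decision. Send $i$ to $-$ if it wins at most $\eta T/4$ games, to $+$ if it loses at most $\eta T/4$ games, and to $N$ otherwise.
> 2. For $t=0,\dots,D-1$, draw $M$ fresh items and route them down to depth $t$. Each node of depth $t$ takes the first item that reaches it as its pivot. Nodes that receive no item, and nodes of depth $D$, are leaves.
> 3. Run Scan$(a,\varepsilon')$ on the triangle distribution $\nu$ of this tree, defined in Section 4.

> **Algorithm 2: Scan$(a,\varepsilon')$**, where $a\in\{1,2\}$
>
> For $s=0,\dots,\lfloor\log_2(2/\varepsilon')\rfloor$, put $t_s=2^{s-1}\varepsilon'$ and do the following.
>
> 1. Draw $4\cdot2^{as}$ independent triangles.
> 2. Play each triangle $\lceil16t_s^{-2}\ln(3200\cdot2^{(a+1)s})\rceil$ times. Let $\hat c_\pm$ be the frequencies of its cyclic outcomes.
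> 3. Reject if $|\sqrt{\hat c_+}-\sqrt{\hat c_-}|\ge t_s/2$ for some triangle.
>
> Accept if no rejection occurs.

**Selecting the parameters.** Given $\beta\in(0,1)$, set
$$D=\lceil5\ln(10/\beta)\rceil,\qquad M=\lceil\beta^{-1}\ln(100D/\beta)\rceil .$$
Use $(a,\gamma,\eta)=(1,1,1/20)$ to test $d_1$, and $(2,1/2,D^{-2})$ to test $d_H$. Put
$$R=9/\eta,\qquad A=9R^5,\qquad\varepsilon'=\varepsilon/(2A).$$
Take the largest $\beta\in\{1/2,1/4,\dots\}$ for which
$$\beta D(1+\eta^\gamma)^D\le(\varepsilon')^a.\tag{1}$$
Finally, set $T=\lceil24\eta^{-1}\ln(300Q)\rceil$, where $Q=MD^2+2D\sum_s4\cdot2^{as}$ bounds the number of routing decisions.

## 4 Optimality and stability results for triangle tests

**From triangles to pairs.** Fix a pivot tree with $\eta^\gamma\le1/4$, and write $e(x,y)=|o(x,y)^\gamma-\hat o(x,y)^\gamma|$.

**Lemma 1.** *Let $v$ be an internal node with pivot $k$ and boundaries $l,u$. For $i\in S_{v-}\cup N_v$ and $j\in N_v\cup S_{v+}$,*
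$$\Delta_\gamma(p_{ij},q_{ij})\le R^3h(i,k,j)+R\,e(i,k)+R\,e(k,j),\tag{2}$$
$$\begin{aligned}e(l,j)&\le R^3h(l,k,j)+R\,e(l,k)+\eta^\gamma e(k,j),\\ e(i,u)&\le R^3h(i,k,u)+R\,e(k,u)+\eta^\gamma e(i,k),\end{aligned}\tag{3}$$
$$e(l,u)\le R^3h(l,k,u)+\eta^\gamma e(l,k)+\eta^\gamma e(k,u).\tag{4}$$
*Moreover, $e(i,k)=e(k,i)=0$ for $i\in N_v$. At a leaf $w$, we have $e(l_w,u_w)=0$, and $e(l_w,i),e(i,u_w)\le1$ for $i\in S_w$.*

We expand these inequalities for a given pair of items.

- If the two items reach a leaf together, bound their error by 1. Otherwise apply (2), swapping the items if necessary, at the first node that does not send them to the same child.
- For a term $e(k_v,j)$ with $j\in S_{v+}$, follow $j$ from $v+$ as long as it takes $-$ children. Every node visited has lower boundary $k_v$. Where this stops, apply (3), or the bound 1 at a leaf. Treat $e(i,k_v)$ symmetrically.
- A term with two pivots involves the boundaries of a node. Apply (4) there, unless the node is a leaf and the term vanishes.

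The result is
$$\Delta_\gamma(p_{ij},q_{ij})\le\sum_\tau w_\tau h(\tau)+\lambda_{ij},\tag{5}$$
where $\lambda_{ij}$ collects the bounds used at leaves. The triangles $\tau$ and their weights $w_\tau$ depend only on the tree and the two routes, so finding them takes no further comparisons.

To sample from $\nu$, draw $i,j\sim\mu$ and return $\tau$ with probability $w_\tau/A$. With the remaining probability, return $(i,i,i)$.

**Proposition 2.** *We have $\sum_\tau w_\tau\le A$ for every pair. If the tree has depth at most $D$ and every leaf has mass at most $\beta$, then for $a\in\{1,2\}$,*
$$\mathbb E\,\Delta_\gamma(p_{ij},q_{ij})^a\le\tfrac12(2A)^a\big[\mathbb E_\nu h^a+\beta D(1+\eta^\gamma)^D\big].$$

**Sketch of proof.** In (3) and (4), a term is replaced by terms of its own kind with total coefficient at most $1/2$. The total weight is therefore bounded independently of the depth. A binomial sum bounds the weight that reaches the leaves. See Supplement A. ∎

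**Sample complexity.** We can now state the main result.

**Theorem 3.** *For every $V$ and $\mu$, there is an $\varepsilon$-test for $d_1$ that makes $O(\varepsilon^{-2}\log(1/\delta))$ comparisons. For each of $d_2$, $d_H$ and $d_{\rm KL}$, there is an $\varepsilon$-test that makes $\tilde O(\varepsilon^{-2}\log(1/\delta))$ comparisons. All these tests run in time polynomial in $1/\varepsilon$ and $\log(1/\delta)$.*

**Sketch of proof.** Random pivots shrink the cells even when $p$ is not transitive. Proposition 2 then forces a large residual under $\nu$, which Scan detects. For $d_1$, building the tree takes only $\tilde O(\varepsilon^{-3/2})$ comparisons. The case of $d_{\rm KL}$ reduces to $d_H$ by compressing the scores. See Supplement B. ∎

**Theorem 4.** *Let $\mu$ be uniform on $n\ge3$ items and let $\varepsilon\le c$. Every $\varepsilon$-test for $d_1$, $d_2$ or $d_H$ needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ comparisons. If $n\ge C/\varepsilon$, every $\varepsilon$-test for $d_{\rm KL}$ needs $\Omega(\varepsilon^{-2})$ comparisons.*

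The proof is in Supplement C. Extreme probabilities thus cost nothing for $d_1$, but they change the exponent for log-loss. Indeed, suppose all $p_{ij}$ lie in a fixed compact subinterval of $(0,1)$. For any fixed $k$, the scores $\theta_i=\ln o(i,k)$ then satisfy ${\rm KL}(p_{ij}\|q^\theta_{ij})=O(h(i,k,j)^2)$. Under that promise, Scan tests $d_{\rm KL}$ with $\tilde O(1/\varepsilon)$ comparisons.

**Stability of the curl energy.** The distribution $\nu$ depends on $p$. The next theorem replaces it by $\mu^3$.

**Theorem 5.** *For every tournament, every $\mu$ and every $\beta\in(0,1)$,*
$$d_1\le C\ln^5(10/\beta)\,\big(\sqrt{\mathcal E(p)}+\beta\big).$$
*In particular, $d_1\le C\sqrt{\mathcal E}\,\ln^5(2/\mathcal E)$. The exponent $1/2$ cannot be increased.*

**Sketch of proof.** An ordinary tree may put too much weight on the triangles of a light cell that lies next to a heavy one. In such a cell we use a copy of the heavy pivot with a shifted score. Each unit of shift multiplies $h^2$ by at most $1/\eta$, which is offset by the factor $\eta$ in (3) and (4). See Supplement D. ∎

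**Corollary 6.** *There is a non-adaptive $\varepsilon$-test for $d_1$ that makes $\tilde O(\varepsilon^{-2})$ comparisons on independent triangles from $\mu^3$.*

**Proof.** Take $\beta=c\varepsilon^2$ in Theorem 5. Then $d_1\ge\varepsilon$ implies $\sqrt{\mathcal E}\ge c\varepsilon/\ln^5(2/\varepsilon)$. Run Scan with $a=2$ and apply Lemma S1. ∎

## 5 Related works and discussion

**Testing choice models.** The closest result is that of Georgakopoulos and Tyros [GT16]. They show that the BT condition is testable in $L_1$ by checking triangles of a weighted tournament whose entries can be read. Makur and Singh [MS24] work with outcomes on a fixed comparison graph and with bounded odds. When every pair is compared $k$ times, their detection threshold is of order $(nk)^{-1/2}$. Seshadri and Ugander [SU19] prove lower bounds for passively sampled menus, which are linear in $n$ for pairs and exponential for general menus. Theorem 3 avoids these lower bounds because the test chooses its pairs and may repeat them.

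**Triangles in tournaments.** Curl was proposed as a measure of inconsistent rankings in [JLYY11]. When all games between distinct items are deterministic, $\mathcal E$ is the density of directed triangles. In that case, Fox and Sudakov [FS08] proved that distance $\varepsilon$ from transitivity forces density $\Omega(\varepsilon^2)$. Theorem 5 extends this quadratic law to all probabilistic tournaments, at the cost of logarithms.

**Pivoting and sampling.** Charging the errors of quicksort to triangles is due to Ailon, Charikar and Newman [ACN08]. Its efficiency on non-transitive inputs was shown in [AM08]. Our trees must produce numerical scores, so they also have to control errors passed between pivots, which is the purpose of Lemma 1. Scan is an instance of Levin's work investment strategy; see [BRY14].

## 6 Applications of the triangle tests

**Reward models with prompts.** Suppose each prompt $x$ has its own response distribution $\mu_x$ and tournament $p^x$. The error of the best reward function is $\mathbb E_x\,d_1(p^x)$. Theorem 5 and Jensen's inequality give
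$$\mathbb E_x\,d_1(p^x)\le C\ln^5(10/\beta)\Big(\sqrt{\mathbb E_x\mathcal E(p^x)}+\beta\Big).$$
Draw each triangle by sampling a prompt and three responses to it. As in Corollary 6, $\tilde O(\varepsilon^{-2})$ comparisons distinguish preferences generated by a reward function from preferences on which every reward function has error at least $\varepsilon$.

**Luce's choice axiom.** Suppose we may also observe choices from menus $(s_1,\dots,s_k)\sim\mu^k$, where position $r$ is chosen with probability $f_r$. Luce's model asserts that, for one $\theta$, we have $p=q^\theta$ and $f_r=z_r:=e^{\theta_{s_r}}/\sum_te^{\theta_{s_t}}$.

Write $p_{rt}$ for $p_{s_rs_t}$, and put $g_{rt}=|f_rp_{tr}-f_tp_{rt}|$. For every $\theta$,
$$|f_r-z_r|\le\sum_{t\ne r}|f_rz_t-f_tz_r|\le\sum_{t\ne r}|f_rq^\theta_{tr}-f_tq^\theta_{rt}|\le\sum_{t\ne r}\big(g_{rt}+|p_{rt}-q^\theta_{rt}|\big).$$
Suppose the mean total variation distance between $f$ and $z$ is at least $\varepsilon$ for every $\theta$. Then either $d_1\ge\varepsilon/k^2$, or $\mathbb Eg_{rt}\ge\varepsilon/k^2$ for random distinct positions $r,t$.

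Theorem 3 detects the first case. For the second, one menu choice and one comparison give disjoint events with probabilities $c_+=f_rp_{tr}$ and $c_-=f_tp_{rt}$. These are equal under the model, and $g_{rt}\le|\sqrt{c_+}-\sqrt{c_-}|$. Lemma S1 therefore applies with $a=1$. The combined test makes $O(k^4\varepsilon^{-2})$ queries, independently of the number of items.

## 7 Conclusion

We have shown that (i) checking the Bradley–Terry model to mean absolute error $\varepsilon$ costs as much, up to a constant, as checking one coin for bias $\varepsilon$; (ii) the same exponent is optimal for root mean square error and log-loss; and (iii) independent random triangles attain this exponent for mean absolute error. The constants are not optimized. The exact logarithmic factors in (ii) and (iii) remain open.

# Supplementary Material

## A Proofs of the triangle expansion

### A.1 Proof of Lemma 1

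The two boundaries of a node are the pivot of its parent and a boundary of its parent. Hence (T3) gives $o(l_v,u_v)\le\eta$. In particular, consecutive pivots have odds at most $\eta$, so $\hat o(x,y)\le\eta$ whenever the pivot $x$ lies to the left of the pivot $y$.

An item of $S_{v-}\cup N_v$ is scored from $k$ or from a pivot to its left, and symmetrically on the other side. With (T1) and (T2), this gives
$$o(i,k),\ \hat o(i,k),\ o(k,j),\ \hat o(k,j)\le8/\eta .$$
Note that $o(x,y)\le8/\eta$ implies $p_{yx}\ge1/R$.

An item $i$ in a leaf $w$ has the score of one of the boundaries of $w$. So $\hat o(l_w,i)$ and $\hat o(i,u_w)$ are at most 1, while the true odds are at most $\eta$. Together with the definition of $\hat o$, this proves the last two sentences of the lemma.

Since $\hat o(x,y)=\hat o(x,k)\hat o(k,y)$, we have
$$\big|(o(x,k)o(k,y))^\gamma-\hat o(x,y)^\gamma\big|\le o(x,k)^\gamma e(k,y)+\hat o(k,y)^\gamma e(x,k).\tag{S1}$$
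When the three odds involved are finite, the triangle $(x,k,y)$ satisfies
$$h\ge|c_+^\gamma-c_-^\gamma|=(p_{kx}p_{yk}p_{yx})^\gamma\,\big|(o(x,k)o(k,y))^\gamma-o(x,y)^\gamma\big|.\tag{S2}$$
For $(x,y)=(l,j)$ and $(x,y)=(l,u)$, all three odds are at most $8/\eta$. The prefactor in (S2) is then at least $R^{-3}$. Combining (S1) and (S2) gives the first line of (3), and (4). The second line of (3) follows by symmetry.

For (2), let $b=o(i,k)o(k,j)$ and $p'=b/(1+b)$. The triangle $(i,k,j)$ satisfies
$$h\ge|c_+^\gamma-c_-^\gamma|=\big(p_{ki}p_{jk}(1+b)\big)^\gamma\Delta_\gamma(p_{ij},p')\ge R^{-2}\Delta_\gamma(p_{ij},p').$$
Also,
$$\Delta_\gamma(p',q_{ij})=\frac{|b^\gamma-\hat o(i,j)^\gamma|}{\big((1+b)(1+\hat o(i,j))\big)^\gamma}\le R\,e(i,k)+R\,e(k,j)$$
by (S1). The triangle inequality for $\Delta_\gamma$ completes the proof. ∎

### A.2 Proof of Proposition 2

By (4) and $\eta^\gamma\le1/4$, a term with two pivots produces triangles of total weight at most $R^3/(1-1/2)=2R^3$. By (3), a term with one item and one pivot produces weight at most $\frac43(R^3+2R^4)\le4R^4$. By (2), the total is at most $R^3+8R^5\le A$. Similarly, $\lambda_{ij}\le2R\le A$.

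Next we bound $\mathbb E\lambda_{ij}$. Two items reach the same leaf with probability at most $\beta$. Otherwise (2) is applied at some node $v$. Suppose one of the items ends in a leaf under $v+$, and takes $s$ further $+$ steps after $v+$. It then contributes $R\eta^{\gamma s}$ to $\lambda_{ij}$.

There are at most $\binom Ds$ such leaves, because padding their paths with $-$ steps to length $D$ is injective. The leaves under $v-$ are treated in the same way. The other item lies in $S_v$, and the masses of the internal nodes sum to at most $D$. Counting both items and both sides,
$$\mathbb E\lambda_{ij}\le\beta+4R\sum_{v\text{ internal}}\mu_v\,\beta\sum_s\binom Ds\eta^{\gamma s}\le A\beta D(1+\eta^\gamma)^D .$$
By (5) and convexity,
$$\Delta_\gamma(p_{ij},q_{ij})^a\le2^{a-1}\big(A^a\,\mathbb E_\nu[h^a\mid i,j]+A^{a-1}\lambda_{ij}\big).$$
Taking expectations proves the claim. ∎

## B Proofs of the upper bounds

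### B.1 Two lemmas

**Lemma S1.** *Run Scan$(a,\varepsilon')$, with $\varepsilon'\le1$, on independent draws of a repeatable experiment that has two disjoint outcomes of probabilities $c_\pm$. Put $h=|\sqrt{c_+}-\sqrt{c_-}|$.*

1. *If $h=0$ always, Scan rejects with probability at most $0.01$.*
2. *If $\mathbb Eh^a\ge(\varepsilon')^a$, Scan accepts with probability at most $0.03$.*
3. *Scan draws $O((\varepsilon')^{-a})$ experiments. It plays $O((\varepsilon')^{-2})$ rounds if $a=1$, and $O((\varepsilon')^{-2}\ln^2(2/\varepsilon'))$ rounds if $a=2$.*

**Proof.** Chernoff's bound and ${\rm KL}(x\|y)\ge(\sqrt x-\sqrt y)^2$ show that, after $N$ rounds,
$$\Pr\big(|\sqrt{\hat c_\pm}-\sqrt{c_\pm}|\ge t\big)\le2e^{-Nt^2}.$$
An estimate of $h$ at scale $s$ therefore errs by $t_s/2$ or more with probability at most $2^{-(a+1)s}/800$. These probabilities sum to at most $0.01$, which proves the first claim.

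Let $P_s=\Pr(h\ge t_s)$. The intervals $[t_s,2t_s)$ cover $[t_0,1]$. Under the second hypothesis,
$$2^at_0^a\le\mathbb Eh^a\le t_0^a+(2^a-1)\sum_st_s^aP_s ,$$
so $\sum_s2^{as}P_s\ge1$. With probability at least $1-e^{-4}$, some experiment drawn at some scale $s$ has $h\ge t_s$. If its estimate is accurate, Scan rejects. This proves the second claim.

The number of rounds is $O\big((\varepsilon')^{-2}\sum_s2^{(a-2)s}(s+1)\big)$, which gives the third. ∎

**Lemma S2.** *If $d_H<b\le1/2$, then $d_{\rm KL}\le Cb\ln(1/b)$.*

**Proof.** Choose $\theta$ with $\mathbb E\Delta_{1/2}(p_{ij},q^\theta_{ij})^2\le b^2$, and let $L=2\ln(1/b)$. Taking quantiles of $\theta_i$ under $\mu$, choose at most $1/b$ points $x_r$ such that every component of their complement has mass at most $b$.

Let $J=\bigcup_r[x_r-L,x_r+L]$, and let $\theta'_i$ be the length of $J\cap(-\infty,\theta_i]$. The scores $\theta'$ have range at most $2L/b$.

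Pairs whose scores lie in the same component have total mass at most $b$. For these pairs $|\theta_i'-\theta_j'|\le2L$, so ${\rm KL}(p_{ij}\|q_{ij}^{\theta'})\le2L+1$.

For any other pair, the closed interval between $\theta_i$ and $\theta_j$ contains some $x_r$. Then either $\theta'_i-\theta'_j=\theta_i-\theta_j$, or both differences have the same sign and magnitude at least $L$. In both cases $\Delta_{1/2}(q_{ij}^\theta,q_{ij}^{\theta'})\le e^{-L/2}=b$.

We use the inequality [BM98]
$${\rm KL}(P\|P')\le\big(2+\ln\max(P/P')\big)\sum(\sqrt P-\sqrt{P'})^2 .$$
For Bernoulli laws, the last sum is at most $2\Delta_{1/2}^2$. Hence
$$\mathbb E\,{\rm KL}(p_{ij}\|q_{ij}^{\theta'})\le b(2L+1)+2(3+2L/b)(2b)^2\le CbL .\qquad∎$$

### B.2 Proof of Theorem 3

If $p\in\mathcal B$, every triangle has $h=0$. Algorithm 1 then accepts with probability at least $0.99$, whatever tree it builds. Suppose now that $d_1\ge\varepsilon$ (for $a=1$) or $d_H\ge\varepsilon$ (for $a=2$).

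**Routing errors.** Call a routing decision *valid* if it satisfies the corresponding condition in (T1) or (T2). A valid decision always exists. The decision $-$ is valid if $p_{ik}\le\eta/2$, the decision $+$ is valid if $p_{ki}\le\eta/2$, and $N$ is valid if both probabilities are at least $\eta/8$. By Chernoff's bound, a decision is invalid with probability at most $3e^{-\eta T/24}\le1/(100Q)$.

For the analysis, sample the decisions for all ordered pairs in advance, and replace each invalid one by a valid one. The algorithm examines at most $Q$ decisions, and each new one is independent of the past. The replacement therefore changes the run with probability at most $0.01$. Condition on the corrected decisions. Step 2 now builds a pivot tree, and a node $v$ that receives a pivot receives one with law $\mu(\cdot\mid S_v)$.

**Leaf masses.** Each depth has at most $1/\beta$ cells of mass above $\beta$. The probability that such a cell, at some depth less than $D$, receives no pivot is at most $D\beta^{-1}e^{-\beta M}\le0.01$.

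If a pivot sends two items to the same child, it is a strict favorite against both or a strict underdog against both. Among three items, at most one has the first property and at most one has the second. By exchangeability of three independent draws from $S_v$,
$$\mathbb E[\mu_{v-}^2+\mu_{v+}^2\mid S_v]\le\tfrac23\mu_v^2.\tag{S3}$$
The squared masses at depth $D$ thus have expected sum at most $(2/3)^D\le\beta^2/100$. Altogether, every leaf has mass at most $\beta$ with probability at least $0.98$.

**Rejection.** On that event, Proposition 2 and (1) give
$$\varepsilon^a\le\tfrac12(2A)^a\big[\mathbb E_\nu h^a+(\varepsilon')^a\big],$$
that is, $\mathbb E_\nu h^a\ge(\varepsilon')^a$. By Lemma S1, the total probability of accepting is at most $0.06$.

**Cost.** For $a=1$, $A$ is a constant and $(1+\eta)^D=O(\beta^{-1/4})$. So $1/\beta=O(\varepsilon^{-3/2})$, and routing takes $QT=\tilde O(\varepsilon^{-3/2})$ comparisons. Scan takes $O(\varepsilon^{-2})$.

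For $a=2$, we have $(1+\eta^\gamma)^D\le e$ and $A=O(D^{10})$. So $1/\beta$ and both costs are $\tilde O(\varepsilon^{-2})$. This test also serves for $d_2\le d_H$. By Lemma S2, $d_{\rm KL}\ge\varepsilon$ implies $d_H\ge c\varepsilon/\ln(2/\varepsilon)$, which covers log-loss.

The tree has at most $MD$ pivots, so (5) can be computed in polynomial time. A majority vote over $O(\log(1/\delta))$ runs reduces the error to $\delta$. ∎

## C Proof of Theorem 4

**The distances $d_1,d_2,d_H$.** Split the items into three groups as equally as possible. Arrange the groups in a cycle, and let each beat the next with probability $1/2+x$, where $x=11\varepsilon\le1/4$. Games within a group are fair.

A random triangle meets all three groups with probability at least $3/16$, and then $|c_+-c_-|\ge3x/2$. The polynomial $c_+-c_-$ is 1-Lipschitz in each of its three probabilities and vanishes on $\mathcal B$. Hence
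$$d_1\ge\tfrac13\mathbb E|c_+-c_-|\ge3x/32\ge\varepsilon .$$
Compare this tournament with the BT tournament in which every game is fair. Each comparison contributes at most $4x^2$ to the divergence between the two transcripts. For a test with $N$ comparisons, the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4Nx^2}$, as required.

This example also has $\mathcal E=O(x^2)$, so the exponent in Theorem 5 is optimal.

**Log-loss.** Let $p_{ij}=1-\alpha$ for $i>j$, with $\alpha$ small. The tournament with $\alpha=0$ lies in $\mathcal B$. The two transcripts can be coupled to differ with probability at most $N\alpha$. It suffices to show that $d_{\rm KL}\ge c\sqrt\alpha$ and then take $\alpha=C\varepsilon^2$.

Let $B=\lceil\alpha^{-1/2}\rceil$ and $n\ge12B$. Fix $\theta$ and put $X=|\theta_i-\theta_j|$. For $i\ne j$, the cross-entropy is at least $\alpha X$, and it is at least $0.3$ when $X\le1$.

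If $\Pr(X>B)\ge1/2$, the pairs $i\ne j$ contribute cross-entropy at least $\alpha B/2$. Otherwise, let $b_r$ be the mass of the scores in $[r,r+1)$. Then
$$\tfrac12\le\sum_{|r-r'|\le B}b_rb_{r'}\le(2B+1)\sum_rb_r^2\le3B\Pr(X\le1).$$
So $\Pr(X\le1,\ i\ne j)\ge1/(12B)$. In both cases, these pairs contribute cross-entropy at least $c\sqrt\alpha$. Their entropy is at most $\alpha\ln(e/\alpha)=o(\sqrt\alpha)$, which proves the claim. ∎

## D Proof of Theorem 5

Fix $\gamma=1$ and $\eta=1/4$, so that $R$ is a constant.

### D.1 Shifted pivots

Extend the tournament to $V\times\mathbb Z$ by
$$o\big((x,s),(y,s')\big)=\eta^{s'-s}o(x,y),$$
and identify $x$ with $(x,0)$.

Multiplying the odds of one vertex $x$ of a triangle $(x,y,z)$ by $\xi$ multiplies both $c_+$ and $c_-$ by
$$\frac{\xi}{(\xi p_{xy}+p_{yx})(\xi p_{xz}+p_{zx})}\le\max(\xi,1/\xi).$$
Hence, for all $y,z$ in the extended tournament,
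$$h((x,s),y,z)^2\le\eta^{-|s|}h(x,y,z)^2.\tag{S4}$$

### D.2 The random tree

Route with the exact odds: send $i$ to $-$ if $o(i,k_v)<\eta/8$, to $+$ if $o(k_v,i)<\eta/8$, and to $N_v$ otherwise. Give each node the weight
$$m_v=\max\{\mu_v,\ \eta\,m(l_v),\ \eta\,m(u_v)\},$$
where $m(k_w)=m_w$ and absent boundaries are omitted. Call $v$ *closed* if both boundaries exist and $o(l_v,u_v)>\eta^2$.

Let $D_0=\lceil5\ln(10/\beta)\rceil$. Process the nodes depth by depth, using the first rule that applies.

1. If $v$ is closed, or $m_v\le\beta$, or $v$ has $D_0$ sampled ancestors, make it a leaf.
2. If $m_v=\mu_v$, draw $k_v$ from $\mu(\cdot\mid S_v)$, and call $v$ *sampled*.
3. If $m_v=\eta\,m(l_v)$, let $k_v$ be $l_v$ shifted up by one.
4. Otherwise, let $k_v$ be $u_v$ shifted down by one.

Under rule 3, $o(l_v,k_v)=\eta$ and $o(k_v,u_v)=o(l_v,u_v)/\eta\le\eta$. So (T3) holds, and $v-$ is a closed leaf. Rule 4 is symmetric. The result is a pivot tree with the following four properties.

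**(a) Comparable weights.** For each boundary $x$ of $v$,
$$\eta\,m(x)\le m_v\le m(x).$$
The lower bound holds by definition. For the upper bound, $\mu_v\le m(x)$ because cells are nested. If $v$ has two boundaries, they are the pivot and a boundary of its parent. By induction, their weights are within a factor $1/\eta$ of each other. Thus every term in the definition of $m_v$ is at most $m(x)$.

**(b) Depth.** By (a), weights do not increase along a path. After an upward shift at $v$, a path can reach another internal node only through $v+$. All later lower boundaries then have weight at most $m_v$. The $r$-th upward shift on a path therefore has weight at most $\eta^r$, and this weight exceeds $\beta$. The same holds for downward shifts. The depth is thus at most $D:=D_0+2\lceil\ln(1/\beta)\rceil$.

**(c) Total weight.** Because each shift creates a closed leaf, a pivot is shifted at most once in each direction, and a shifted pivot is never shifted back. A sampled node $w$ therefore gives rise to each pivot $(k_w,s)$ at most once, with weight $\eta^{|s|}\mu_w$. The sampled nodes have total mass at most $D$, so the internal nodes have total weight at most $2D$. Including the leaves, $\sum_vm_v\le6D$.

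**(d) Leaves.** With probability at least $0.99$, every leaf that is not closed has mass at most $\beta$. Indeed, (S3) holds at sampled nodes, and other splits cannot increase the sum of squared masses. The leaves with $D_0$ sampled ancestors thus have expected total squared mass at most $(2/3)^{D_0}\le\beta^2/100$.

### D.3 Summing the expansion

We average (5) over $i,j\sim\mu$ and track the coefficients of the intermediate terms.

For $j\in S_{v+}$, let $\mu(j)\alpha(v,j)$ be the total coefficient of $e(k_v,j)$. This term arises only from (2) at $v$ and from expanding $e(l_v,j)$ at $v$. If $w$ is the node of $l_v$, then
$$\alpha(v,j)\le2R\mu_v+\eta\,\alpha(w,j).$$
Since $\mu_v\le m_v$ and $\eta m_w\le m_v$, induction on the depth gives $\alpha(v,j)\le2RD\,m_v$. The same bound holds for items in $S_{v-}$.

Let $b_v$ be the total coefficient of $e(l_v,u_v)$, with $b_v=0$ if a boundary is absent. By (3) and (4),
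$$b_{v-}\le R\cdot2RD\,m(l_v)\,\mu_v+\eta\,b_v,$$
and symmetrically for $v+$. Since $\eta\,m(u_v)\le m_v$ and $\eta\,m(l_v)\le m_v$, induction gives
$$b_v\le2R^2D^2\,m(l_v)m(u_v)\le CD^2m_v^2 .$$

By these bounds and (a), an internal node $v$ contributes at most $CD^2$ times
$$\iint_{S_v^2}h(i,k_v,j)\,d\mu\,d\mu\;+\;m_v\sum_{x\in\{l_v,u_v\}}\int_{S_v}h(x,k_v,i)\,d\mu\;+\;m_v^2\,h(l_v,k_v,u_v).$$
A leaf $v$ contributes at most $CD\,m_v\mu_v$. If the leaf is closed, every $i\in S_v$ has $o(l_v,i)o(i,u_v)\le\eta^2/64$, whereas $\eta^2<o(l_v,u_v)\le\eta$. Then (S2) gives $h(l_v,i,u_v)\ge\eta^2/9$, so
$$\mu_v\le C\int_{S_v}h(l_v,i,u_v)\,d\mu .$$

Let $\pi_v$ be the restriction of $\mu$ to $S_v$, plus an atom of mass $m_v$ at each of $l_v,k_v,u_v$ that exists. Its total mass is at most $4m_v$. On the event in (d), the preceding bounds and (c) give
$$d_1\le CD^2\sum_v\frac1{m_v}\int h\,d\pi_v^3+CD^2\beta .$$
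Applying Cauchy–Schwarz to each integral and then to the sum, and using (c) again,
$$d_1\le CD^{5/2}\sqrt Z+CD^2\beta,\qquad Z=\sum_v\int h^2\,d\pi_v^3.\tag{S5}$$

### D.4 Comparing $Z$ with the curl energy

An atom of $\pi_v$ sits at some $(k_w,s)$, where $w$ is a sampled node on the path from the root to $v$. By (a) and (c), its mass is at most $\eta^{|s|}\mu_w$. By (S4), replacing it with an atom of mass $\mu_w$ at $k_w$ cannot decrease the integral of $h^2$.

Make all these replacements and expand the product measures. A term with two atoms from the same sampled node vanishes. In every other term, the atoms come from distinct nodes on one path, and hence from distinct depths.

Each resulting triple occurs for only $O(D^2)$ nodes $v$. If it contains a draw from $S_v$, this holds because an item lies in at most $D+1$ cells. If it consists of atoms, note that a sampled node gives rise to at most $2D+1$ pivots, each of which is the pivot or a boundary of at most $2D+1$ nodes.

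Let $\sigma_t$ be the measure with mass $\mu_w$ at $k_w$ for each sampled node $w$ of depth $t$. We have shown that
$$Z\le CD^2\sum\int h^2\,d\sigma\,d\sigma'\,d\sigma'',$$
where the sum is over ordered triples from $\{\mu,\sigma_0,\dots,\sigma_{D-1}\}$ in which no $\sigma_t$ is repeated.

Given the pivots at depths less than $t$, the conditional expectation of $\sigma_t$ is at most $\mu$. Taking conditional expectations from the largest depth to the smallest shows that each integral has expectation at most $\mathcal E(p)$. There are at most $(D+1)^3$ integrals, so $\mathbb EZ\le CD^5\mathcal E(p)$.

By Markov's inequality, some tree satisfies both the event in (d) and $Z\le2CD^5\mathcal E(p)$. For this tree, (S5) gives
$$d_1\le CD^5\big(\sqrt{\mathcal E(p)}+\beta\big).$$
Since $D=O(\ln(10/\beta))$, this is the first claim. The second follows by taking $\beta=\sqrt{\mathcal E}/2$, or by letting $\beta\to0$ when $\mathcal E=0$. The optimality of the exponent was shown in Supplement C. ∎
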